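\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{conditionL}{Condition $L$}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cW}{\mathcal W}
\newcommand{\ind}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{The price of kernelisation in hypothesis testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A kernel test combines weighted test-statistics by maximising over the unit ball of a reproducing kernel Hilbert space. We ask how many observations this choice can cost, compared with any other use of the data. Under local asymptotic normality, we show that every two-sided test is matched by one kernel test, against all alternatives with signal-to-noise ratio at most $R$ at once, after the sample size is multiplied by a factor depending only on $R$ and the level. We find the order of the best factor for every $R$: its excess over one is comparable to $\sinh(R^2/2)/(R^2/2)-1$. If only a prescribed power has to be matched, the best factor has order $R^{-3/2}e^{(R-z)^2/4}$ for an explicit $z$. For a given competitor and weak enough signals the factor is strictly below one, unless the competitor is itself a Hilbert--Schmidt kernel test. The main tool is a dimension-free inequality, which bounds all one-dimensional conditional expectations of an even Gaussian functional by a single quadratic form.
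\end{abstract}

\section{Introduction}

This paper measures what is lost by restricting attention to kernel tests. We work in the framework of Fern\'andez and Rivera \cite{FR}. There one starts from a test-statistic $S_n(\omega)$ that is linear in a weight function $\omega$ and asymptotically normal under the null hypothesis. Each weight detects only some alternatives, so the weights are combined into the \emph{kernelisation}
\[
\Psi_n=\sup_{\omega\in\mathcal H:\ \|\omega\|_{\mathcal H}=1}S_n(\omega)^2,
\]
where $\mathcal H$ is a reproducing kernel Hilbert space (RKHS). Under Conditions $G_0$, $G_1$ and $G_2$ of \cite{FR}, $\Psi_n$ converges to a weighted sum of chi-squared variables.

Two other routes are mentioned in \cite{FR} and set aside: maximising over a different class of weights, and learning the weight from the data. The two-sample problem shows all three. Here $S_n(\omega)$ is a scaled difference of sample means of $\omega$. An RKHS ball gives the maximum mean discrepancy (MMD) \cite{Gretton}, indicators of half-lines give the Kolmogorov--Smirnov test, and a weight fitted on part of the sample gives a classifier test. The RKHS ball is preferred for its tractability, which leaves the following question.

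\begin{quote}
Given an arbitrary test, is there one kernel whose test is at least as powerful against each alternative, if it is allowed $C$ times as many observations? How large must $C$ be?
\end{quote}

The power of kernel tests has mostly been studied through minimax rates over smoothness classes, where suitable kernels are optimal \cite{IS,Schrab,Hagrass}. Such results concern the worst alternative in a fixed class. Quadratic statistics are also known to be locally optimal on average over a prior \cite{Goeman}. In the other direction, they lose to the maximum statistic against sparse alternatives \cite{IS,ACP}, and in finite dimension every test with a convex acceptance region is admissible \cite{Birnbaum}. So some price must be paid.

The closest work is that of Janssen. Following the study of particular tests in \cite{Neuhaus,MS}, he showed that the curvature of a power function at the null is a Hilbert--Schmidt operator \cite{J95}. He also showed that, on a ball of alternatives of radius $R$, a power function is almost flat orthogonally to a subspace whose dimension is at most of order $e^{R^2}$ \cite{J00}. These theorems limit where a test can have power, but they do not produce a test that matches it. We have not found the question above in the literature.

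Let $R$ bound the signal-to-noise ratio of the alternatives, that is, the standardised mean of $S_n(\omega)$ for the best weight. Our answer has three parts.
\begin{itemize}
\item[i)] To match the whole power function of every two-sided test, the smallest factor $\cC(R)$ satisfies
\[
\kappa(R)-1\le \cC(R)-1\lesssim\kappa(R)-1,\qquad\text{where}\quad \kappa(R)=\frac{\sinh(R^2/2)}{R^2/2}.
\]
In particular it is finite, and does not depend on the dimension of the data or the complexity of the competitor.
\item[ii)] To reach power $\gamma$ wherever the competitor does, at level $\alpha$, the smallest factor has order $R^{-3/2}e^{(R-z)^2/4}$, where $\Phi(z)=(\gamma-\alpha)/(1-\alpha)$.
\item[iii)] For weak signals, any test that is not already quadratic is matched by a kernel test with a strictly smaller sample. This applies to the Kolmogorov--Smirnov test.
\end{itemize}

The lower bounds use the classical example of many orthogonal alternatives. The main point is that, up to constants, nothing is worse. We borrow the truncated second moment method \cite{IS} and the Hermite expansion of a mixture likelihood ratio (see \cite{KWB}). We pass from averaged to pointwise inequalities as in Pietsch's domination theorem \cite{Pietsch}, but through Ky Fan's inequality \cite{Fan}, because kernel tests do not form a convex set.

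Throughout, the level $\alpha\in(0,1/2]$ is fixed and $\Phi$ is the standard normal distribution function. We write $a\lesssim b$ if $a\le cb$ for a positive constant $c$ depending only on $\alpha$, and also on $\gamma$ when a target power is involved. The letter $c$ denotes such constants, and $a\asymp b$ means $a\lesssim b\lesssim a$.

\section{Comparison of kernel tests with arbitrary tests}

Let $\cW$ be a vector space of weights on which $S_n$ is linear, and let $P_n$ be the null law of the data. We supplement Condition $G_0$ of \cite{FR} with local alternatives for which the $S_n(\omega)$ are the scores.

\begin{conditionL}
There is a symmetric bilinear form $\sigma$ on $\cW$ such that, for each $h\in\cW$, we have $S_n(h)\to N(0,\sigma(h,h))$ in distribution under $P_n$, and there are laws $P_{n,h}$ with
\[
\log\frac{dP_{n,h}}{dP_n}=S_n(h)-\tfrac12\sigma(h,h)+o_{P_n}(1).
\]
\end{conditionL}

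Section~\ref{sec:applications} gives examples. In them the law of each observation is perturbed by a multiple of $h/\sqrt n$. Hence \emph{multiplying the sample size by $C$ replaces $h$ by $\sqrt C\,h$}.

We state the theorems in the limit experiment, and return to $S_n$ in Section~\ref{sec:applications}. Let $\cL$ be the Hilbert space obtained by completing $(\cW,\sigma)$, with inner product $\ip\cdot\cdot$ and norm $|\cdot|$. We assume that $\cL$ is separable and infinite-dimensional, and fix an orthonormal basis $(e_j)_{j\ge1}$ taken from $\cW$. Let $\Pi_N$ be the projection onto the span of $e_1,\dots,e_N$.

Under $\Prob$, let $S$ be the centred Gaussian process on $\cL$ with covariance $\ip\cdot\cdot$. The alternative $\Prob_h$ has density $L_h=\exp(S(h)-|h|^2/2)$, and its signal-to-noise ratio is $|h|$. A \emph{test} is a measurable function $\varphi$ of $S$ with values in $[0,1]$ and $\E\varphi=\alpha$. Kernel tests do not distinguish $h$ from $-h$, so we compare the two-sided powers
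\[
\beta_\varphi(h)=\tfrac12\E[\varphi\,(L_h+L_{-h})].
\]
This is the ordinary power when $\varphi$ is even, meaning $\varphi(-S)=\varphi(S)$.

Let $\cA$ be the set of non-zero positive semi-definite Hilbert--Schmidt operators on $\cL$, and let $\|\cdot\|$ be the Hilbert--Schmidt norm. For $A=\sum_k\lambda_k\,\psi_k\otimes\psi_k$ in $\cA$, with $(\psi_k)$ orthonormal, put
\[
Q_A=\sum_k\lambda_k\big(S(\psi_k)^2-1\big),\qquad \varphi_A=\ind\{Q_A>q_A\},\qquad \beta_A=\beta_{\varphi_A},
\]
where $q_A$ is the $(1-\alpha)$-quantile of $Q_A$. The map $A\mapsto Q_A$ extends linearly to symmetric Hilbert--Schmidt operators, and $\E Q_A^2=2\|A\|^2$. We call $\varphi_A$ a \emph{kernel test}. The tests of \cite{FR} have limits of this form with $A$ of trace class.

The \emph{price of kernelising $\varphi$ at radius $R$}, written $\cC_\varphi(R)$, is the infimum of the $C>0$ with the following property: for every $\varepsilon>0$ there is $A\in\cA$ such that
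\begin{equation}\label{eq:price}
\beta_A(\sqrt C\,h)\ge\beta_\varphi(h)-\varepsilon\qquad\text{for all }|h|\le R.
\end{equation}
For $\gamma\in(\alpha,1)$ we define $\cC_\varphi(R,\gamma)$ likewise, asking only that $\beta_A(\sqrt C\,h)\ge\gamma-\varepsilon$ for those $|h|\le R$ with $\beta_\varphi(h)\ge\gamma$. The suprema over all tests are denoted by $\cC(R)$ and $\cC(R,\gamma)$. Because of the tolerance $\varepsilon$, the prices do not change if $A$ must be of trace class, or of finite rank (Proposition~\ref{prop:basic}, item 4).

Given $\gamma$, define $z$ and $w_\gamma$ by
\[
\Phi(z)=\frac{\gamma-\alpha}{1-\alpha},\qquad w_\gamma(t)=(1+t)^{-3/2}e^{(t-z)^2/4}.
\]
The first theorem provides one kernel that serves at all signal strengths and all powers, with no tolerance.

\begin{theorem}\label{thm:onekernel}
For every test $\varphi$ there is $A\in\cA$ such that, for all non-zero $h\in\cL$ and all $\gamma\in(\alpha,1)$:
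\begin{enumerate}
\item $\beta_A(\sqrt C\,h)\ge\beta_\varphi(h)$ whenever $C\ge c_\alpha\,\kappa(|h|)$;
\item $\beta_A(\sqrt C\,h)\ge\gamma$ whenever $\beta_\varphi(h)\ge\gamma$ and $C\ge c_{\alpha,\gamma}\,w_\gamma(|h|)$.
\end{enumerate}
\end{theorem}

The next two theorems show that both rates are sharp. The first of them also shows that $\cC(R)-1\asymp R^4$ for small $R$.

\begin{theorem}\label{thm:whole}
For every $R>0$,
\[
\kappa(R)-1\le\cC(R)-1\lesssim\kappa(R)-1.
\]
\end{theorem}

\begin{theorem}\label{thm:fixed}
For each $\gamma\in(\alpha,1)$ and all sufficiently large $R$,
\[
\cC(R,\gamma)\asymp R^{-3/2}e^{(R-z)^2/4}.
\]
\end{theorem}

Finally we fix the competitor and let the signal weaken. Put $M(A)=\E[\varphi_AQ_A]$.

\begin{theorem}\label{thm:local}
For every test $\varphi$,
\[
\lim_{R\to0}\cC_\varphi(R)=\rho_\varphi:=\sup_{A\in\cA}\frac{(\E[\varphi Q_A])_+}{M(A)}\le1.
\]
Moreover, $\rho_\varphi=1$ if and only if $\varphi=\varphi_A$ almost surely for some $A\in\cA$.
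\end{theorem}

\subsection{Proofs of Theorems \ref{thm:onekernel} to \ref{thm:local}}

The classical Gaussian inequalities (F1)--(F4) used below are stated in Appendix~\ref{app:aux}. We also use the Hermite expansion
\begin{equation}\label{eq:hermite}
L_h=\sum_{k\ge0}\frac{I_k(h)}{k!},\qquad \E[I_k(h)I_l(h')]=\ind_{\{k=l\}}\,k!\,\ip h{h'}^k .
\end{equation}
Here $I_k(h)=|h|^kH_k(S(h)/|h|)$, with $H_k$ the monic Hermite polynomial, so that $I_2(h)=Q_{h\otimes h}$.

Power functions are $1$-Lipschitz, since the total variation distance between $\Prob_h$ and $\Prob_{h'}$ is at most $|h-h'|$. As $\E L_h^2=\E L_h^{-1}=e^{|h|^2}$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
|\beta_\varphi(h)-\beta_{\varphi'}(h)|\le e^{|h|^2/2}\|\varphi-\varphi'\|_2,\qquad 1-\beta_\varphi(h)\ge(1-\alpha)^2e^{-|h|^2}.
\end{equation}
Since all tests have the same size, we also have the Neyman--Pearson identity
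\begin{equation}\label{eq:NP}
M(A)-\E[\varphi Q_A]=\E\big[\,|\varphi-\varphi_A|\,|Q_A-q_A|\,\big].
\end{equation}

We first need estimates for kernel tests that are uniform over the spectrum.

\begin{proposition}\label{prop:basic}
Let $A\in\cA$ with $\|A\|=1$. Write $q=q_A$, let $F$ be the null distribution function of $Q_A$, and let $\theta$ be the right derivative of $\log F$.
\begin{enumerate}
\item $F$ is continuous and log-concave. There is an absolute constant $\eta_0>0$ such that $F(q-2\eta_0)\ge1/4$ and $\theta\asymp1$ on $[q-\eta_0,q]$. Also $F(q)-F(q-y)\lesssim y$ for all $y\ge0$.
\item $\Prob_h(Q_A\le t)=\E F(t-J_h)$ for a random variable $J_h\ge0$ with
\[
\E e^{-xJ_h}=\exp\Big(-\sum_k\frac{x\lambda_k}{1+2x\lambda_k}\ip h{\psi_k}^2\Big),\qquad x\ge0.
\]
Its mean is $\ip{Ah}h$ and its variance is $4|Ah|^2$.
\item $\beta_A(h)-\alpha\lesssim\ip{Ah}h$, and for $0\le s\le t$,
\begin{equation}\label{eq:growth}
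1-\beta_A(\sqrt t\,h)\le\big(1-\beta_A(\sqrt s\,h)\big)\,e^{-c(t-s)\ip{Ah}h}.
\end{equation}
Moreover $M(A)\gtrsim1$.
\item If $A_m\in\cA$ and $\|A_m-A\|\to0$, then $\beta_{A_m}\to\beta_A$ uniformly on balls.
\end{enumerate}
\end{proposition}

\begin{proof}
For item 1, approximate $A$ by operators of finite rank. By (F2), $\Prob(|Q_A-t|<\eta)$ is at most an absolute multiple of $\sqrt\eta$, uniformly in $t$. This gives the continuity of $F$ and the constant $\eta_0$. Log-concavity follows from (F1).

Thus $\theta$ is non-increasing, and $\theta(q-\eta_0)\le(\log4)/\eta_0$. Chebyshev's inequality gives $q\ge-2$ and $F(2/\sqrt\alpha)\ge1-\alpha/2$, so
\[
\theta(q)\ge\frac{\log(1-\alpha/2)-\log(1-\alpha)}{2/\sqrt\alpha+2}.
\]
The last claim of item 1 follows from $F'\le\theta$ when $y\le\eta_0$, and is trivial otherwise.

For item 2, recall that a $\chi^2_1$ variable with non-centrality $\mu^2$ has the law of an independent sum $\chi^2_1+\chi^2_{2N}$, where $N$ is Poisson with mean $\mu^2/2$. Apply this to each coordinate and put $J_h=\sum_k\lambda_k\chi^2_{2N_k}$.

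For item 3, we have $\beta_A(h)-\alpha=\E[F(q)-F(q-J_h)]\lesssim\E J_h$. Next, log-concavity gives
\begin{equation}\label{eq:logconcave}
F(x-y-y')\le F(x-y)\,e^{-\theta(x)y'}\qquad\text{if }F(x)>0\text{ and }y,y'\ge0.
\end{equation}
The variable $J_{\sqrt th}$ is distributed as an independent sum of $J_{\sqrt sh}$ and $J_{\sqrt{t-s}\,h}$. Since $\lambda_k\le1$, \eqref{eq:growth} follows with rate $\theta(q)/(1+2\theta(q))\gtrsim1$. Now take $s=0$ and $h=\psi_k$, and differentiate at $t=0$ using \eqref{eq:hermite}. This gives $\E[\varphi_AI_2(\psi_k)]\gtrsim\lambda_k$. Multiplying by $\lambda_k$ and summing gives $M(A)\gtrsim1$.

For item 4, note that $Q_{A_m}\to Q_A$ in $L^2$. By log-concavity, $F$ is strictly increasing where $0<F<1$, so $q_{A_m}\to q$. Hence $\varphi_{A_m}\to\varphi_A$ in $L^2$, and \eqref{eq:CS} applies.
\end{proof}

For a finitely supported probability measure $\pi$ on $\cL\setminus\{0\}$, define $A_\pi=\int h\otimes h\,d\pi(h)\in\cA$. Then
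\begin{equation}\label{eq:Api}
\|A_\pi\|^2=\iint\ip h{h'}^2\,d\pi(h)\,d\pi(h')=\int\ip{A_\pi h}h\,d\pi(h).
\end{equation}

\subsubsection{Proof of Theorem \ref{thm:onekernel}}

The kernel comes from the following inequality.

\begin{proposition}\label{prop:envelope}
Let $f$ be an even function of $S$ with $\E f=0$ and $\E f^2\le1$. There is $A\in\cA$ with $\|A\|=1$ such that
\[
\Delta(u):=\big\|\E[f\mid S(u)]\big\|_2\le\ip{Au}u\qquad\text{for every unit vector }u\in\cL.
\]
\end{proposition}

\begin{proof}
Fix unit vectors $u_1,\dots,u_m$. Put $f_j=\E[f\mid S(u_j)]/\Delta(u_j)$, with $f_j=0$ if $\Delta(u_j)=0$. Each $f_j$ is a centred even function of $S(u_j)$, so
\[
f_j=\sum_{k\ge2}a_{jk}\frac{I_k(u_j)}{\sqrt{k!}},\qquad\sum_ka_{jk}^2\le1 .
\]
By \eqref{eq:hermite}, $|\E f_if_j|\le\ip{u_i}{u_j}^2$. For any probability $\pi$ on these vectors, \eqref{eq:Api} then gives
\[
\sum_j\pi_j\Delta(u_j)=\E\Big[f\sum_j\pi_jf_j\Big]\le\|A_\pi\|=\sum_j\pi_j\frac{\ip{A_\pi u_j}{u_j}}{\|A_\pi\|}.
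\]
By Lemma~\ref{lem:fan}, some $\pi$ satisfies $\Delta(u_j)\le\ip{A_\pi u_j}{u_j}/\|A_\pi\|$ for all $j$.

The positive semi-definite operators with $\|A\|\le1$ form a weakly compact subset of the Hilbert--Schmidt class. Each constraint $\ip{Au}u\ge\Delta(u)$ is weakly closed, and any finitely many can be met. So one operator meets all of them. Rescale it to have norm one, or replace it by any element of $\cA$ of norm one if it is zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:onekernel}]
Replacing $\varphi$ by its even part does not change $\beta_\varphi$, so assume that $\varphi$ is even. Apply Proposition~\ref{prop:envelope} to $f=\varphi-\alpha$. Write $h=tu$ with $t=|h|$, and put
\[
\Delta=\Delta(u),\qquad p=\frac{\beta_\varphi(h)-\alpha}{1-\alpha}.
\]
By \eqref{eq:growth},
\begin{equation}\label{eq:kernelpower}
1-\beta_A(\sqrt C\,h)\le(1-\alpha)\,e^{-cCt^2\Delta}.
\end{equation}
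It remains to bound $\Delta$ from below in terms of $p$.

Let $g=\E[f\mid S(u)]$. Then $g$ is even and centred, $g\le1-\alpha$, and $(1-\alpha)p=\E[gL_h]$. The variance of $(L_h+L_{-h})/2$ is $\cosh(t^2)-1=2\sinh^2(t^2/2)$, so
\begin{equation}\label{eq:second}
(1-\alpha)p\le\sqrt2\,\Delta\sinh(t^2/2).
\end{equation}
Alternatively, split $\E[gL_h]$ according to whether $S(u)>b$, and use Cauchy--Schwarz on $\{S(u)\le b\}$. For every $b\in\R$ this gives
\begin{equation}\label{eq:truncated}
(1-\alpha)\big(p-\Phi(t-b)\big)\le\Delta\,e^{t^2/2}\,\Phi(b-2t)^{1/2}.
\end{equation}

For item 1, by \eqref{eq:kernelpower} it suffices to show that
\[
-\log(1-p)\lesssim\Delta\sinh(t^2/2).
\]
If $p\le3/4$, this follows from \eqref{eq:second}. If $p>3/4$, then \eqref{eq:truncated} with $b=t$ gives $1\le8\Delta e^{t^2/4}$. Also \eqref{eq:CS} gives $e^{-t^2}/2\le1-p<1/4$, so $t^2>\log2$ and
\[
-\log(1-p)\le2t^2\le16\Delta t^2e^{t^2/4}\le64\Delta\sinh(t^2/2).
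\]

For item 2 we have $p\ge\Phi(z)$, and it suffices to show that
\begin{equation}\label{eq:Deltalower}
t^2\Delta\gtrsim1/w_\gamma(t).
\end{equation}
For bounded $t$ this follows from \eqref{eq:second}. For large $t$, take $b=t-z+1/t$ in \eqref{eq:truncated}. The left side is at least $(1-\alpha)(\Phi(z)-\Phi(z-1/t))\gtrsim1/t$. By Mills' inequality, the right side is
\[
\lesssim\Delta\,t^{-1/2}e^{t^2/2-(t+z)^2/4}\asymp\Delta\,t^{-1/2}e^{(t-z)^2/4}.
\]
This proves \eqref{eq:Deltalower}.
\end{proof}

\begin{remark}
Let $R\ge1$. By \eqref{eq:Deltalower}, if $t\le R$ and $\beta_\varphi(tu)\ge\gamma$, then $\ip{Au}u\gtrsim R^{-2}/w_\gamma(R)$. Since $\|A\|=1$, it follows that $\beta_\varphi<\gamma$ on the part of the ball orthogonal to a subspace of dimension $\lesssim R\,e^{(R-z)^2/2}$. For two-sided power this halves the exponent in the dimension bound of \cite{J00}.
\end{remark}

\subsubsection{Proofs of Theorems \ref{thm:whole} and \ref{thm:fixed}}

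For small $R$ we cannot afford to lose a constant factor, so we apply Lemma~\ref{lem:fan} to the power functions themselves. A \emph{prior of radius $R$} is a finitely supported probability measure on $\{0<|h|\le R\}$.

\begin{lemma}\label{lem:prior}
If $\int\beta_{A_\pi}(\sqrt C\,h)\,d\pi(h)\ge\int\beta_\varphi\,d\pi$ for every prior $\pi$ of radius $R$, then $\cC_\varphi(R)\le C$.
\end{lemma}

\begin{proof}
The test $\E[\varphi\mid S(e_1),\dots,S(e_N)]$ has power $\beta_\varphi(\Pi_Nh)$ and converges to $\varphi$ in $L^2$. By \eqref{eq:CS} we can choose $N$ with $|\beta_\varphi(h)-\beta_\varphi(\Pi_Nh)|\le\varepsilon$ for all $|h|\le R$.

Let $h_1,\dots,h_m$ be non-zero points forming an $\varepsilon$-net of the ball of radius $R$ in $\Pi_N\cL$. The functions $\pi\mapsto\beta_{A_\pi}(\sqrt C\,h_j)-\beta_\varphi(h_j)$ are continuous on the simplex of priors on this net, by Proposition~\ref{prop:basic}. Lemma~\ref{lem:fan} gives a $\pi$ at which all of them are non-negative. Since $\beta_{A_\pi}(h)$ depends only on $\Pi_Nh$, and power functions are $1$-Lipschitz, \eqref{eq:price} holds with tolerance $(2+\sqrt C)\varepsilon$.
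\end{proof}

The next lemma is proved in Appendix~\ref{app:deferred}. Its second bound says that $\varphi_{A_\pi}$ is optimal for the prior $\pi$ to one order more than the first bound suggests.

\begin{lemma}\label{lem:expansion}
Let $\pi$ be a prior of radius $R\le1$, and let $A=A_\pi$. For every test $\varphi$,
\[
\Big|\int\beta_\varphi\,d\pi-\alpha-\tfrac12\E[\varphi Q_A]\Big|\lesssim R^2\|A\|
\qquad\text{and}\qquad
\int(\beta_\varphi-\beta_A)\,d\pi\lesssim R^4\|A\|.
\]
\end{lemma}

For the lower bound we need the exact first-order performance of the best kernel against orthogonal alternatives. Put $z_\alpha=\Phi^{-1}(1-\alpha)$ and $m_\alpha=\Phi'(z_\alpha)$.

\begin{lemma}\label{lem:orthogonal}
For fixed $r>0$, as $d\to\infty$,
\[
\sup_{A\in\cA}\ \frac1d\sum_{j=1}^d\big(\beta_A(re_j)-\alpha\big)\le(m_\alpha+o(1))\frac{r^2}{\sqrt{2d}}.
\]
\end{lemma}

\begin{proof}
Normalise $\|A\|=1$ and use the notation of Proposition~\ref{prop:basic}. All error terms below are uniform in $A$. Put
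\[
\eta=d^{-1/4},\qquad q'=q-\eta,\qquad \theta'=\theta(q'),\qquad \tau=\sum_{j\le d}\ip{Ae_j}{e_j}\le\sqrt d.
\]
For large $d$ we have $\theta'\lesssim1$. Considering $y\le\eta$ and $y>\eta$ separately gives
\[
F(q)-F(q-y)\le(1-\alpha)\theta'y+cy^2/\eta,\qquad y\ge0.
\]
We have $\E J_{re_j}^2\le(r^4+4r^2)|Ae_j|^2$ and $\sum_j|Ae_j|^2\le1$. Therefore
\begin{equation}\label{eq:sumgain}
\sum_{j\le d}\big(\beta_A(re_j)-\alpha\big)\le r^2(1-\alpha)\theta'\tau+O(d^{1/4}).
\end{equation}

To bound $\theta'\tau$, consider $\varphi'=\ind\{Q_A>q'\}$, whose size is $\alpha'=\alpha+O(\eta)$. By \eqref{eq:logconcave} and the inequality $x/(1+2x)\ge x-2x^2$,
\[
\Prob_{\sqrt s\,e_j}(Q_A\le q')\le(1-\alpha')\exp\Big(-s\big[\theta'\ip{Ae_j}{e_j}-2\theta'^2|Ae_j|^2\big]\Big),
\]
with equality at $s=0$. Differentiate there and sum over $j$. With $U_d=(2d)^{-1/2}\sum_{j\le d}(S(e_j)^2-1)$, we get
\[
(1-\alpha')\theta'\tau\le\sqrt{d/2}\;\E[\varphi'U_d]+O(1).
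\]
The central limit theorem and $\E U_d^2=1$ give
\[
\E[\varphi'U_d]\le\alpha'z_\alpha+\E(U_d-z_\alpha)_+=m_\alpha+o(1).
\]
Substituting into \eqref{eq:sumgain} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:whole}]
We begin with the upper bound. Let $\pi$ be a prior of radius $R\le1$, let $A=A_\pi$, and let $1\le C\le2$. By \eqref{eq:growth} for $A/\|A\|$, and by \eqref{eq:CS},
\[
\beta_A(\sqrt C\,h)-\beta_A(h)\gtrsim(C-1)\ip{Ah}h/\|A\|\qquad\text{for }|h|\le1.
\]
By \eqref{eq:Api}, the right side integrates to $(C-1)\|A\|$. Lemmas~\ref{lem:expansion} and~\ref{lem:prior} now give $\cC(R)\le1+cR^4$ for all $R$ below some $R_0=R_0(\alpha)$. This suffices there, since $\kappa(R)-1\ge R^4/24$. For $R\ge R_0$, Theorem~\ref{thm:onekernel} gives $\cC(R)\lesssim\kappa(R)\lesssim\kappa(R)-1$.

For the lower bound, put $v=\sqrt2\sinh(R^2/2)$ and
\[
V_d=\frac1{v\sqrt d}\sum_{j=1}^d\Big(e^{-R^2/2}\cosh\big(RS(e_j)\big)-1\Big).
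\]
This is a standardised sum of i.i.d.\ variables. Let $\varphi$ reject when $V_d$ exceeds its $(1-\alpha)$-quantile. By symmetry and the central limit theorem, for each $j\le d$,
\[
\beta_\varphi(Re_j)-\alpha=\frac v{\sqrt d}\,\E[\varphi V_d]=(m_\alpha+o(1))\frac v{\sqrt d}.
\]
Let $C>\cC(R)$. Average \eqref{eq:price} over the points $Re_j$, let $\varepsilon\to0$, and then let $d\to\infty$. Lemma~\ref{lem:orthogonal} with $r^2=CR^2$ gives $v\le CR^2/\sqrt2$, that is, $C\ge\kappa(R)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
The upper bound follows from Theorem~\ref{thm:onekernel}, since $\sup_{t\le R}w_\gamma(t)\lesssim w_\gamma(R)$.

For the lower bound, let $\varphi=\ind\{\max_{j\le d}|S(e_j)|>b_d\}$, where $(1-2\Phi(-b_d))^d=1-\alpha$. Choose the largest $d$ with $b_d\le R-z-1/R$. As $d\,\Phi(-b_d)\asymp1$, we have
\[
d\asymp R\,e^{(R-z)^2/2}.
\]
In particular $1/d=o(1/R)$. So for large $R$ and each $j\le d$,
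\[
1-\beta_\varphi(Re_j)\le(1-\alpha)^{1-1/d}\,\Phi(-z-1/R)\le(1-\alpha)\Phi(-z)=1-\gamma.
\]
On the other hand, if $\|A\|=1$ then $\ip{Ae_j}{e_j}\le d^{-1/2}$ for some $j\le d$. For this $j$, Proposition~\ref{prop:basic} gives $\beta_A(\sqrt C\,Re_j)-\alpha\lesssim CR^2/\sqrt d$. Hence $\cC_\varphi(R,\gamma)\gtrsim\sqrt d/R^2$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:local}}

\begin{proof}
Fix $C>\rho_\varphi$. Let $\pi$ be a prior of small radius $R$, and let $A=A_\pi$. Apply the first bound of Lemma~\ref{lem:expansion} to $\pi$ and to its dilation by $\sqrt C$. This gives
\[
\int\big(\beta_A(\sqrt C\,h)-\beta_\varphi(h)\big)\,d\pi(h)\ge\tfrac12(C-\rho_\varphi)M(A)-c(1+C^2)R^2\|A\|.
\]
Since $M(A)\gtrsim\|A\|$, the right side is positive for all such priors once $R$ is small. By Lemma~\ref{lem:prior}, $\cC_\varphi(R)\le C$.

Conversely, let $C>\cC_\varphi(R)$ for some $R$. Averaging \eqref{eq:price} and letting $\varepsilon\to0$ gives
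\[
\int\beta_\varphi\,d\pi\le\sup_{\varphi'}\int\beta_{\varphi'}(\sqrt C\,h)\,d\pi(h)
\]
for every prior of radius $R$, where the supremum is over all tests. Shrink $\pi$ towards the origin, and use Lemma~\ref{lem:expansion} and \eqref{eq:NP}. We obtain $\E[\varphi Q_A]\le CM(A)$ for every $A\in\cA$ of finite rank. By continuity this holds on $\cA$, so $\rho_\varphi\le C$. This identifies the limit.

By \eqref{eq:NP}, $\rho_\varphi\le1$, with equality for kernel tests. Suppose that $\rho_\varphi=1$, and choose $A_m$ with $M(A_m)=1$ and $\E[\varphi Q_{A_m}]\to1$. The norms $\|A_m\|$ are bounded, so a subsequence converges weakly to a positive semi-definite $A$. Then $\E[\varphi Q_A]=1$, so $A\ne0$. Along the subsequence, $M(A)=\lim\E[\varphi_AQ_{A_m}]\le1$. Now \eqref{eq:NP} forces $\varphi=\varphi_A$ almost surely.
\end{proof}

\section{Application to weighted test-statistics}\label{sec:applications}

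We now translate the results into statements about $\Psi_n$. The critical value may be any statistic converging in $P_n$-probability to the $(1-\alpha)$-quantile of the null limit, such as the wild bootstrap quantiles of \cite{FR}.

\begin{proposition}\label{prop:transfer}
Assume Condition $L$.
\begin{enumerate}
\item Let $\mathcal H\subset\cW$ be a separable RKHS satisfying Conditions $G_0$, $G_1$ and $G_2$ of \cite{FR}, on which $\sigma$ is not identically zero. Let $(\phi_i)$ be an orthonormal basis of $\mathcal H$. The power of the test based on $\Psi_n$ against $P_{n,h}$ tends to $\beta_A(h)$, where $A=\sum_i\phi_i\otimes\phi_i$ acts on $\cL$.
\item Let $\varphi_n$ be any tests whose size tends to $\alpha$ and whose power against $P_{n,h}$ tends to some $b(h)$ for each $h\in\cW$. Let $C>\cC(R)$ and $\varepsilon>0$. There is a kernel $K(x,y)=\sum_{i\le m}\omega_i(x)\omega_i(y)$, with $\omega_i\in\cW$, whose test has limiting power at least
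\[
\tfrac12\big(b(h)+b(-h)\big)-\varepsilon
\]
against $P_{n,\sqrt Ch}$, for every $h\in\cW$ with $\sigma(h,h)\le R^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
Condition $G_1$ says that $\tr A<\infty$. Condition $G_2$ says that the tail of $\Psi_n=\sum_iS_n(\phi_i)^2$ is asymptotically negligible under $P_n$, and by contiguity it is so under $P_{n,h}$. By Le Cam's third lemma, $\Psi_n$ converges under $P_{n,h}$ to the law of $\sum_iS(\phi_i)^2=Q_A+\tr A$ under $\Prob_h$. Contiguity also preserves the limit of the critical value. This proves item 1.

Condition $L$ gives convergence of the experiments to $(\Prob_h)_{h\in\cW}$. A pointwise limit of power functions is the power function of a test in a dominated limit experiment \cite[Theorem 15.1]{vdV}. Apply \eqref{eq:price} to that test with tolerance $\varepsilon/2$. By item 4 of Proposition~\ref{prop:basic}, we may replace $A$ by $\Pi_NA\Pi_N$ at a further cost of $\varepsilon/2$. This operator equals $\sum_{i\le m}\omega_i\otimes\omega_i$ for linearly independent $\omega_i\in\cW$. These form an orthonormal basis of the RKHS of $K$, and item 1 applies.
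\end{proof}

The same proof applies to the other prices. The competitors in both lower bounds have symmetric convex acceptance regions in finitely many coordinates. They are therefore limits of tests based on $\sup_{\omega\in\mathcal F}|S_n(\omega)|$ for a class $\mathcal F\subset\cW$. So the worst-case order of the price already arises from replacing the RKHS ball by another class. Learning the weight from the data cannot increase it.

\subsection{The two-sample problem}

Let the samples have sizes $n_0$ and $n_1$, with $n=n_0+n_1$ and $n_\ell/n\to\rho_\ell\in(0,1)$, and let $F_0$ be their common null law. Take $\cW$ to be the bounded measurable functions, and
\[
S_n(\omega)=\sqrt n\Big(\frac1{n_0}\sum_i\omega(X_i)-\frac1{n_1}\sum_i\omega(Y_i)\Big).
\]
With $\bar h=h-\int h\,dF_0$, give the two samples the densities $1+\sqrt n\,\bar h/n_0$ and $1-\sqrt n\,\bar h/n_1$ relative to $F_0$. A Taylor expansion gives Condition $L$, with $\sigma(h,h)=\int\bar h^2dF_0/(\rho_0\rho_1)$. So on any sample space, MMD tests match every two-sided two-sample test at the prices above.

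Theorem~\ref{thm:local} gives a strict improvement over supremum tests whose class is not an ellipsoid.

\begin{proposition}
Let $\mathcal F\subset\cL$ be countable, with $(S(\omega))_{\omega\in\mathcal F}$ tight in $\ell^\infty(\mathcal F)$, and let $\varphi=\ind\{\sup_{\mathcal F}|S|>b\}$ have size $\alpha$. If the seminorm $N(h)=\sup_{\omega\in\mathcal F}|\ip\omega h|$ fails the parallelogram law, then $\rho_\varphi<1$.
\end{proposition}

\begin{proof}
For a non-randomised test, let $G$ be the set of $h$ such that both $S+\ip h\cdot$ and $S-\ip h\cdot$ are accepted with positive joint probability. Shifts preserve null sets, so almost surely equal tests have the same $G$.

A tight centred Gaussian law charges every ball about the origin. So for $\varphi$ we have $\{N<b\}\subset G\subset\{N\le b\}$.

For $\varphi_A$, the two shifted statistics are $Q_A\pm2S(Ah)+\ip{Ah}h$. We have $Q_A>-\tr A$ almost surely, where the trace may be infinite. By making many leading eigen-coordinates of $S$ small, we can bring $(Q_A,S(Ah))$ arbitrarily close to $(-\tr A,0)$ with positive probability. Hence $G=\{h:\ip{Ah}h<q_A+\tr A\}$.

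If $\varphi=\varphi_A$ almost surely, then $N^2$ is therefore a quadratic form, possibly zero. Theorem~\ref{thm:local} completes the proof.
\end{proof}

For the Kolmogorov--Smirnov test with continuous $F_0$, $N(h)$ is proportional to $\sup_x|\int_{-\infty}^x\bar h\,dF_0|$. Take centred $h,h'$ supported on disjoint intervals, with $N(h)=N(h')=1$. Then $N(h\pm h')=1$, and the parallelogram law fails. Thus there are $C<1$ and $R>0$ such that, to any tolerance, an MMD test using a fraction $C$ of the data matches the Kolmogorov--Smirnov test on the whole ball of radius $R$.

\subsection{Log-rank and conditional independence tests}

Consider the weighted log-rank statistic of \cite{FR}, with continuous survival times and bounded weights. Let $y_\ell(x)$ be the probability of being at risk at time $x$ in group $\ell$, and put $y=\rho_0y_0+\rho_1y_1$. Multiply the two null hazards by
\[
1+\sqrt{\frac n{n_0n_1}}\,\frac{\rho_1y_1}{y}\,h\qquad\text{and}\qquad1-\sqrt{\frac n{n_0n_1}}\,\frac{\rho_0y_0}{y}\,h.
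\]
The standard likelihood expansion for counting processes \cite[Chapter VIII]{ABGK} gives Condition $L$. The theorems then compare kernel log-rank tests with, for example, maxima of several weighted log-rank statistics.

For the weighted generalised covariance measure, take a null law whose two regression errors are independent standard normal variables given $Z$. Assume that the regression estimators satisfy the conditions of \cite{FR}. Giving the errors conditional correlation $h(Z)/\sqrt n$ yields Condition $L$ for bounded weights. Here the competitors include the test with a learned weight in \cite{SHB}.

\section{Conclusion}

We have found the order of the sample-size cost of restricting to kernel tests. For weak signals the worst-case factor exceeds one by order $R^4$, and every fixed non-quadratic competitor is strictly improved. For strong signals the factor is exponential in $R^2$, with exponent $1/2$ for the whole power function and $1/4$ for a prescribed power.

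The results concern the limit $n\to\infty$ at fixed $R$. The matching kernel depends on the competitor and on the null covariance $\sigma$, and we only prove that it exists. The constants in the upper bounds are not optimised, and we do not know whether $\cC(R)/\kappa(R)\to1$ as $R\to\infty$.

\appendix
\section{Auxiliary results}\label{app:aux}

Let $X$ be standard Gaussian in $\R^m$, and put $Tf(x)=\E f(x/2+\sqrt3\,X/2)$. The operator $T$ is self-adjoint and multiplies the $k$-th Wiener chaos by $2^{-k}$. We use four published inequalities, none of which depends on $m$.
\begin{itemize}
\item[(F1)] If $Q:\R^m\to\R$ is convex, then $t\mapsto\Prob(Q(X)\le t)$ is log-concave \cite{Prekopa}.
\item[(F2)] There is an absolute constant $c_0$ such that $\Prob(|p(X)|\le\eta\|p(X)\|_2)\le c_0\sqrt\eta$ for all $\eta>0$ and all non-zero polynomials $p$ of degree at most two \cite{CW}.
\item[(F3)] If $Y$ lies in the $k$-th Wiener chaos, then $\|Y\|_8\le7^{k/2}\|Y\|_2$ \cite{Nelson}.
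\item[(F4)] If $\Prob(X\in E)>0$, then $\E[1/T\ind_E(X)]\le\Prob(X\in E)^{-2}$. This is reverse hypercontractivity with exponents $1/2$ and $-1$ \cite{Borell}.
\end{itemize}

The following is a finite-dimensional case of Ky Fan's inequality \cite{Fan}, with its standard proof.

\begin{lemma}\label{lem:fan}
Let $g_1,\dots,g_m$ be continuous functions on the probability simplex of $\R^m$, with $\sum_j\pi_jg_j(\pi)\ge0$ for every $\pi$. Then there is a $\pi$ such that $g_j(\pi)\ge0$ for all $j$.
\end{lemma}

\begin{proof}
Let $g_j^-=\max(-g_j,0)$ and $s=\sum_jg_j^-$. By Brouwer's theorem, the map with coordinates $(\pi_j+g_j^-(\pi))/(1+s(\pi))$ has a fixed point. There $g_j^-=s\pi_j$ for all $j$. If $s>0$, then $g_j<0$ whenever $\pi_j>0$, contrary to the hypothesis. So $s=0$.
\end{proof}

\section{Deferred proofs}\label{app:deferred}

\begin{proof}[Proof of Lemma \ref{lem:expansion}]
Put $a=\|A\|$, $Q=Q_A/a$ and $q=q_A/a$. By \eqref{eq:hermite},
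\[
\int\frac{L_h+L_{-h}}2\,d\pi=1+\frac a2(Q+Y),\qquad Y=\sum_{k\ge4,\ k\text{ even}}Y_k,\qquad Y_k=\frac2{a\,k!}\int I_k(h)\,d\pi .
\]
By \eqref{eq:Api},
\[
\|Y_k\|_2^2=\frac4{a^2k!}\iint\ip h{h'}^k\,d\pi\,d\pi\le\frac{4R^{2(k-2)}}{k!}.
\]
So $\|Y\|_2\lesssim R^2$, which proves the first bound.

For the second bound, let $W=|Q-q|$. By \eqref{eq:NP},
\[
\int(\beta_\varphi-\beta_A)\,d\pi\le\frac a2\,\E\big[\,|\varphi-\varphi_A|\,(|Y|-W)\big]\le\frac a2\,\E(|Y|-W)_+.
\]
We must show that the last expectation is $\lesssim R^4$. Both $Y$ and $W$ depend on finitely many Gaussian coordinates, so we may work in $\R^m$.

First we claim that
\begin{equation}\label{eq:shell}
\|T\ind_{\{W\le\eta\}}\|_2\lesssim\eta\qquad\text{for all }\eta>0.
\end{equation}
It suffices to consider $\eta\le\eta_0$. For each $x$, the distribution function $F_x(t)=T\ind_{\{Q\le t\}}(x)$ is continuous, and it is log-concave by (F1). Put $\Lambda(x)=-\log F_x(q-2\eta_0)$. Comparing slopes of $\log F_x$ with its slope on $[q-2\eta_0,q-\eta_0]$ gives
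\[
F_x(q+\eta)-F_x(q-\eta)\le\log F_x(q+\eta)-\log F_x(q-\eta)\le\frac{2\eta}{\eta_0}\Lambda(x).
\]
By (F4) and Proposition~\ref{prop:basic}, $\E e^{\Lambda}\le16$. This proves \eqref{eq:shell}.

Next, a product $Y_{k_1}Y_{k_2}Y_{k_3}Y_{k_4}$ is a polynomial of degree at most $k_1+\dots+k_4$. By H\"older's inequality and (F3),
\[
\big\|T^{-1}(Y_{k_1}Y_{k_2}Y_{k_3}Y_{k_4})\big\|_2\le\prod_{i=1}^4(2\sqrt7)^{k_i}\|Y_{k_i}\|_2 .
\]
Summing over the indices shows that $Y^4=TG$ for some $G$ with
\[
\|G\|_2\le\Big(\sum_k(2\sqrt7)^k\|Y_k\|_2\Big)^4\lesssim R^8.
\]
Since $T$ is self-adjoint and $T1=1$, \eqref{eq:shell} yields
\[
\Prob(W\le\eta)\lesssim\eta\qquad\text{and}\qquad\E\big[Y^4\ind_{\{W\le\eta\}}\big]\lesssim R^8\eta .
\]

Finally, distinguishing $|Y|\le R^2$ from $|Y|>R^2$ gives
\[
(|Y|-W)_+\le R^2\ind_{\{W\le R^2\}}+\frac{Y^4}{\max(W,R^2)^3}
=R^2\ind_{\{W\le R^2\}}+\int_{R^2}^\infty\frac{3Y^4\ind_{\{W\le\eta\}}}{\eta^4}\,d\eta .
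\]
The expectation of the right side is $\lesssim R^4+R^8\int_{R^2}^\infty\eta^{-3}\,d\eta\lesssim R^4$.
\end{proof}

\end{document}
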